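# Typical Interpolators in Norm Balls: Entropy, Inertia and Benign Overfitting without Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear regression with Gaussian features, Koehler et al. (2021) bound the risk of the worst interpolator in a norm ball. This explains benign overfitting when the ball is barely large enough to contain an interpolator. We ask for the risk of a *typical* interpolator, drawn uniformly from a larger ball. For every norm, we bound this risk through the Euclidean effective rank of the ball's inertia matrix. Consequently, every norm in isotropic position has a radius at which almost all interpolators fit noise harmlessly, at a polynomial rate, as soon as $d/n\to\infty$. This condition is necessary, and it does not suffice for the minimal norm interpolator. In a suitable $\ell_1$ ball, a typical interpolator of an $s$-sparse signal has excess risk $\sigma^2(s/n+n/d)$ up to logarithms, whereas basis pursuit attains only $\sigma^2/\log(d/n)$. The general proof applies uniform convergence to a class defined by entropy.

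## 1 Introduction

The theory of benign overfitting in linear regression is mostly a theory of the interpolator of smallest norm. Bartlett et al. (2020) analyzed it for the Euclidean norm. Koehler et al. (2021) treated arbitrary norms by controlling all interpolators in a ball at once. Their bound gives consistency when the radius is within a factor $1+o(1)$ of the minimum. For a ball $\alpha$ times larger it gives risk about $\alpha^2\sigma^2$, as anticipated by Zhou et al. (2020), and the worst interpolator can indeed be that bad.

This picture suggests that one should minimize the norm as accurately as possible. But a supremum says nothing about how many interpolators are bad. How does a uniformly random member of the same set generalize?

We show that it can be much better than both the worst member and the minimal norm member. Theorem 1 (Section 3) bounds its risk for an arbitrary norm and covariance. The geometry of the norm affects the cost of fitting noise only through the second moments of its unit ball. No smoothness or uniform convexity is assumed.

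Section 4 applies this to norms in isotropic position. Typical interpolators then overfit benignly as soon as $d/n\to\infty$, even for norms whose minimizer stays inconsistent however large $d$ is. Section 5 gives a sharper result for the $\ell_1$ ball. There a typical interpolator has the rate of the Lasso, plus nearly the smallest cost that any interpolator must pay.

## 2 Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We set
$$\ell=\log(ed/n),$$
and $a\lesssim_\ell b$ means $a\le C\ell^Cb$. For $H\sim N(0,I)$, let $W(S)=\mathbb E\sup_{s\in S}|\langle s,H\rangle|$ and $\operatorname{rad}(S)=\sup_{s\in S}|s|$. A *splitting* $A=A_1\oplus A_2$ is a sum of positive semidefinite matrices with orthogonal ranges. The effective rank is $r(A)=\operatorname{Tr}A/\|A\|_{op}$.

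**Data model.** We observe $Y=Xw^*+\xi$. The matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $N(0,\Sigma)$ rows, with $d>n$ and $\Sigma$ positive definite. The noise $\xi\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$. The risk is $L(w)=\sigma^2+|\Sigma^{1/2}(w-w^*)|^2$.

**The worst interpolator.** We use Theorem 1 of Koehler et al. (2021). Let $\mathcal Q$ be compact, let $\Sigma=\Sigma_1\oplus\Sigma_2$ and $\delta\le1/4$, and suppose that $\beta_0=66\big(\sqrt{\log(1/\delta)/n}+\sqrt{\operatorname{rank}(\Sigma_1)/n}\big)\le1$. Then with probability at least $1-\delta$,
$$\sup_{w\in\mathcal Q,\,Xw=Y}L(w)\le\frac{1+\beta_0}{n}\Big[W(\Sigma_2^{1/2}\mathcal Q)+\big(\operatorname{rad}(\Sigma_2^{1/2}\mathcal Q)+|\Sigma_2^{1/2}w^*|\big)\sqrt{2\log(32/\delta)}\Big]^2.\tag{1}$$

**The typical interpolator.** Fix a norm $\|\cdot\|$ and a radius $B$, and let
$$\mathcal K=\{w:\|w\|\le B\},\qquad\mathcal I=\{w\in\mathcal K:Xw=Y\}.$$
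When $\mathcal I$ has positive $(d-n)$-dimensional volume, let $\tilde w$ be uniform on $\mathcal I$ and put
$$\bar L=\mathbb E[L(\tilde w)\mid X,Y].$$
Every bound on $\bar L$ below includes the assertion that this volume is positive.

If $\bar L\le(1+\epsilon)\sigma^2$, then by Markov's inequality all but a fraction $\sqrt\epsilon$ of $\mathcal I$ has risk at most $(1+\sqrt\epsilon)\sigma^2$. By convexity, the centroid of $\mathcal I$ has risk at most $\bar L$.

## 3 Generic Guarantee for Typical Interpolators

**Definition 1.** Let $M$ be the covariance of the uniform distribution on the unit ball of $\|\cdot\|$. The *inertia matrix* is $\Gamma=\Sigma^{1/2}M\Sigma^{1/2}$.

Given a splitting $\Gamma=\Gamma_1\oplus\Gamma_2$, write $k=\operatorname{rank}(\Gamma_1)$ and $r=r(\Gamma_2)$, and define
$$\rho^2=B^2\operatorname{Tr}\Gamma_2,\qquad\alpha=\frac\rho\sigma\sqrt{\frac rn},\qquad\psi=\frac{d\,\|\Gamma_2\|_{op}^{1/2}\,\|w^*\|}{\sigma\sqrt n}.$$
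Here $\rho^2$ is the mean squared prediction that a random point of $\mathcal K$ makes along $\Gamma_2$, before any data are seen. The quantities $\alpha$ and $\psi$ are the normalized radius and signal size. For the Euclidean norm with $\Sigma=I$, $w^*=0$ and $d\gg n$, $\alpha$ is approximately the ratio of $B$ to the minimal norm.

**Theorem 1 (Main bound).** *There is an absolute constant $C$ with the following property. Take any norm, radius and splitting of $\Gamma$. Fix $\delta\le1/4$ and let*
$$\epsilon=C\ell^C\Big(\frac{\alpha^2n}{r}+\frac1\alpha+\alpha\psi\Big)+C\sqrt{\frac{k+\log(1/\delta)}{n}}.$$
*If $\epsilon\le1$, then with probability at least $1-\delta$,*
$$\Big(1+\frac{\alpha^2n}{Cr}\Big)\sigma^2\le\bar L\le(1+\epsilon)\sigma^2.$$

Thus the quadratic price $\alpha^2\sigma^2$ of a large radius is reduced by the factor $n/r$. The lower bound shows that this term is correct up to logarithms. The term $1/\alpha$ requires the ball to be well above the minimal size. Proposition 1 below shows that some such requirement is needed.

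Choosing $B$ so that $\alpha=\min\{(r/n)^{1/3},\psi^{-1/2}\}$ gives the following.

**Corollary 1 (Benign overfitting).** *For this radius, $\bar L\le(1+\epsilon')\sigma^2$ with probability at least $1-\delta$, provided that*
$$\epsilon'=3C\ell^C\Big(\big(n/r\big)^{1/3}+\sqrt\psi\Big)+C\sqrt{\frac{k+\log(1/\delta)}n}\le1.$$

**Sufficient conditions for consistency of $\tilde w$.** There are radii for which $\bar L/\sigma^2\to1$ in probability as $n\to\infty$ if, for some splittings and a suitable absolute constant $C$,
$$\frac{\operatorname{rank}(\Gamma_1)}n\to0,\qquad\ell^C\psi\to0,\qquad\frac{n\,\ell^C}{r(\Gamma_2)}\to0.$$
Up to the logarithm, the first and third are the rank conditions of the *Euclidean* theory, applied to $\Gamma$ instead of $\Sigma$. The norm-dependent effective ranks that Koehler et al. need for the minimizer do not appear.

## 4 Application: Arbitrary Norms in Isotropic Position

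The problem is in *isotropic position* if $\Gamma$ is a multiple of the identity. Every norm is in this position for $\Sigma\propto M^{-1}$. When $\Sigma=I$, this covers all norms invariant under permutations and sign changes, and all orthogonally invariant matrix norms.

**Corollary 2.** *In isotropic position, Corollary 1 holds with $k=0$, $r=d$ and*
$$\psi\lesssim\frac{\|w^*\|\;\mathbb E\|\Sigma^{1/2}H\|_*}{\sigma\sqrt n},$$
*where $\|\cdot\|_*$ is the dual norm. In particular, let $w^*=0$ and $n\to\infty$, along any sequence of norms. Then there are radii for which $\bar L/\sigma^2\to1$ in probability if and only if $d/n\to\infty$.*

The bound on $\psi$ is the same signal term that appears in the consistency conditions of Koehler et al. The last assertion fails for the minimizer.

**Proposition 1.** *For all $n$ and $d\ge Cn$, there is a norm on $\mathbb R^d$, in isotropic position for $\Sigma=I$, with the following property. When $w^*=0$, with probability at least $1-Ce^{-cn}$ every minimal norm interpolator has risk at least $(1+c)\sigma^2$.*

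**Relationship to work on general norms.** Recent results on the minimizer cover 2-uniformly convex norms (Kur and Bizeul, 2026), isotropic Gaussian designs (Kur and Pathak, 2026), $\ell_q$ norms (Adamczak et al., 2026), and non-Gaussian inputs (Barzilai and Shamir, 2026). By Proposition 1, no analysis of the minimizer can reach the generality of Corollary 2. On the other hand, several of these works go beyond Gaussian data, which we do not.

**Relationship to work on random interpolators.** Studying the volume of the set of solutions goes back to Gardner (1988). Theisen et al. (2021) found that good linear classifiers are abundant among interpolating ones. Harel et al. (2024) proved *tempered* overfitting for random interpolating networks with binary weights. We know of no earlier result on benign overfitting of uniformly random interpolators for general norms.

## 5 Application: $\ell_1$ Norm Balls

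**General covariances.** For the $\ell_1$ norm, $M=2I/((d+1)(d+2))$. Hence $\Gamma$ is proportional to $\Sigma$, and Corollary 1 applies with $r=r(\Sigma_2)$ and $\psi\le\|w^*\|_1\sqrt{2\|\Sigma_2\|_{op}/n}\,/\sigma$. The covariance need not be diagonal.

Consider the junk feature model of Koehler et al., with a fixed signal and bounded junk variance. Corollary 1 gives a polynomial rate for $d=n^a$, for every fixed $a>1$. Their guarantee for basis pursuit in this model requires $d=e^{\omega(n)}$.

**Sparse signals.** For isotropic features, a direct argument gives a nearly optimal rate.

**Theorem 2.** *Let $\Sigma=I$ and $\|\cdot\|=\|\cdot\|_1$, and let $w^*$ have at most $s$ nonzero entries. Suppose that $d\ge Cn$, $s\ell\le cn$ and*
$$R:=B-\|w^*\|_1\ge C\sigma\sqrt{n\log d}.$$
*Then with probability at least $1-C/d-Ce^{-cn}$,*
$$\bar L-\sigma^2\lesssim R^2\Big(\frac s{n^2}+\frac\ell d\Big),\qquad\text{while}\qquad\sup_{w\in\mathcal I}L(w)-\sigma^2\ge\frac{R^2}{16n}.$$

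If $\|w^*\|_1\le\sigma\sqrt{n\log d}$, we may take $B=(C+1)\sigma\sqrt{n\log d}$, which does not depend on $w^*$ or $s$. Then
$$\bar L-\sigma^2\lesssim\sigma^2\Big(\frac{s\log d}n+\frac{n\,\ell\log d}d\Big),$$
although the worst risk in the same ball diverges.

**Relationship to previous works.** Basis pursuit has excess risk of order $\sigma^2/\log(d/n)$ over a wide range of $d$ (Wang et al., 2022). Donhauser et al. (2022) obtain faster rates by changing the norm to $\ell_p$ with $p>1$.

Muthukumar et al. (2020) show that every interpolator pays order $\sigma^2n/d$. They attain this cost plus the sparse estimation rate in two stages: run a sparse estimator such as the Lasso, then interpolate its residuals. Theorem 2 shows that, up to logarithms, most interpolators in a single $\ell_1$ ball match that construction.

## 6 Proof Sketches

**Proof sketch of Theorem 1.** Let $\mu$ be uniform on $\mathcal K$, and define the *entropy body*
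$$\mathcal Z_p=\{\text{mean of }\nu:\ D(\nu\|\mu)\le p\}.$$
These are the sublevel sets of the Cramér transform of $\mu$, also called the entropic barrier (Latała and Wojtaszczyk, 2008; Bubeck and Eldan, 2015).

Choose $p$ so that $\mathcal Z_p$ just contains an interpolator. This gives $p\approx n\sigma^2/\rho^2\gg n$. A volume computation shows that the centroid of any part of $\mathcal I$ of relative volume $e^{-O(n)}$ lies essentially in $\mathcal Z_{p+O(n\ell)}$. These centroids are therefore *nearly minimal* interpolators for the norm whose unit ball is $\mathcal Z_p$. This is the situation that (1) handles.

The main geometric step shows that $\mathcal Z_p$ is always well suited to interpolation. Almost all of its Gaussian width comes from points of small Euclidean norm, however sharp the corners of $\mathcal K$ are. So all the centroids have small excess risk. This controls $\tilde w$ in any $O(n)$ directions, and an entropy bound controls its variance in the others.

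**Proof sketch of Theorem 2.** We construct a product of tilted Laplace distributions that satisfies the constraints on average. After slight smoothing, the law of $\tilde w-w^*$ has small relative entropy with respect to it. A transport inequality then writes $\tilde w-w^*$ as a sample from this product, plus a vector of small $\ell_2$ norm, plus a vector of small $\ell_1$ norm. The usual Lasso argument finishes the proof.

## 7 Discussion

Benign overfitting does not require norm minimization, and minimization can be what prevents it. Uniform convergence still explains the phenomenon, once it is applied to the entropy body.

We do not claim that the exponent $1/3$ in Corollary 1 is optimal. Theorem 2 improves it to $1$ for the $\ell_1$ norm, and we do not know whether this is possible for every norm. The radius must also be tuned to the noise level, and our proofs use Gaussian features.

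## References

- Adamczak, Lecué, Shang, Strzelecka (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Barzilai, Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- Bobkov, Madiman (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inf. Theory*.
- Brazitikos, Giannopoulos, Valettas, Vritsiou (2014). *Geometry of Isotropic Convex Bodies*. AMS.
- Bubeck, Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.
- Donhauser, Ruggeri, Stojanovic, Yang (2022). Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*.
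- Eldan, Lehec (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *GAFA Seminar Notes*.
- Gardner (1988). The space of interactions in neural network models. *J. Phys. A*.
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar Notes*.
- Guan (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.
- Harel, Hoza, Vardi, Evron, Srebro, Soudry (2024). Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*.
- Klartag, Lehec (2025a). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*.
- Klartag, Lehec (2025b). Thin-shell bounds via parallel coupling. arXiv:2507.15495.
- Koehler, Zhou, Sutherland, Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*.
- Kur, Bizeul (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.
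- Kur, Pathak (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
- Latała, Wojtaszczyk (2008). On the infimum convolution inequality. *Studia Math.*
- Mendelson, Milman, Paouris (2019). Generalized dual Sudakov minoration via dimension-reduction—a program. *Studia Math.*
- Muthukumar, Vodrahalli, Subramanian, Sahai (2020). Harmless interpolation of noisy data in regression. *IEEE JSAIT*.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- Theisen, Klusowski, Mahoney (2021). Good classifiers are abundant in the interpolating regime. *AISTATS*.
- Wang, Donhauser, Yang (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*.
- Zhou, Sutherland, Srebro (2020). On uniform convergence and low-norm interpolation learning. *NeurIPS*.

# Appendices

Appendix A collects tools, and Appendix B studies the entropy body. Appendix C proves Theorem 1. Appendix D proves the results of Sections 4 and 5.

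## A Preliminaries

**Gaussian facts.** Let $W_0(S)=\mathbb E\sup_{s\in S}\langle s,H\rangle$. Then $W_0(S)=W_0((S-S)/2)$, and $W_0=W$ on symmetric sets. Gaussian concentration gives, for $S_1,\dots,S_N\subset R\mathbb B$,
$$W_0\Big(\bigcup_iS_i\Big)\le\max_iW_0(S_i)+R\sqrt{2\log N}.\tag{2}$$

Let $G$ be a standard Gaussian matrix with $n$ rows, and let $\mathcal C\subset b\mathbb B$ be compact, convex and symmetric. By the min-max inequality of Gordon (1988) and concentration, with probability at least $1-e^{-t^2/2}$,
$$G\mathcal C\supset\{y:|y|\le W(\mathcal C)-b(\sqrt n+t)\}.\tag{3}$$

**Log-concave measures.** We write $h$ for differential entropy and $D$ for relative entropy. Every density on $\mathbb R^j$ satisfies $h\le\frac12\log\det(2\pi e\operatorname{Cov})$. Log-concavity is preserved by linear images and convolutions. A log-concave density $f$ on $\mathbb R^j$ with mean $a$ has the following properties.

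- **(L1)** $-\log\sup f\le h(f)\le j-\log\sup f$ (Bobkov and Madiman, 2011). Also $f(a)\ge e^{-h(f)}$, by Jensen's inequality.
- **(L2)** $h(f)\ge\frac12\log\det\operatorname{Cov}(f)-Cj$. This is the slicing theorem (Klartag and Lehec, 2025a).
- **(L3)** Every convex set of mass greater than $1-1/e$ contains $a$ (Grünbaum's lemma).
- **(L4)** If a seminorm is at most $t$ with probability at least $2/3$, then its $L^4$ norm is $\lesssim t$ (Borell's lemma).

See Brazitikos et al. (2014) for the last two.

Now let $x\in\mathbb R^d$ be log-concave and compactly supported, with mean zero and identity covariance. Eldan's stochastic localization represents its law as that of $\int_0^\infty A_t\,d\mathsf B_t$. Here $\mathsf B$ is a Brownian motion, and the covariance process satisfies $0\preceq A_t\preceq I/t$. We use the bound of Guan (2024), in the form given by Klartag and Lehec (2025b): for an absolute $c_0>0$ and all $t>0$,
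$$\mathbb E\,\#\{\text{eigenvalues of }A_t\text{ that are at least }3\}\le Cd\exp(-t^{-c_0}).\tag{4}$$
The next lemma inserts (4) into an argument of Eldan and Lehec (2014).

**Lemma 1.** *Let $x$ be as above, let $1\le j\le d$ and $N\ge e^j$, and let $\mathcal U\subset\mathbb B$ have at most $N$ elements. Then*
$$\mathbb E\max_{u\in\mathcal U}|\langle u,x\rangle|\lesssim\log^C(ed/j)\sqrt{\log N}.$$

*Proof.* Put $T=(2\log(ed/j))^{-1/c_0}\le1$. For $t\le T$, let $A_t''$ be the spectral part of $A_t$ with eigenvalues at least 3. For $t>T$, let $A_t''=0$. Put $A'_t=A_t-A''_t$.

We have $\int\|A_t'\|_{op}^2dt\le9T+1/T\le10/T$. Hence $\langle u,\int A'_t\,d\mathsf B_t\rangle$ is sub-Gaussian with variance proxy $10/T$, and these terms contribute $\lesssim\sqrt{\log N/T}$. By (4), the remaining part satisfies
$$\mathbb E\Big|\int A_t''\,d\mathsf B_t\Big|^2\lesssim d\int_0^Tt^{-2}e^{-t^{-c_0}}dt\lesssim d\,e^{-T^{-c_0}/2}\le j.\qquad\square$$

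**Lemma 2.** *Let $f$ be a compactly supported log-concave density on $\mathbb R^j$, and let $D(g\|f)\le p$ with $p>0$. Then*
$$h(f)-j-p\le h(g)\le h(f)+2j+j\log(1+p/j).$$

*Proof.* Write $f=e^{-m-V}$ with $V$ convex and, after a translation, $\min V=V(0)=0$. By (L1), $m\le h(f)\le m+j$. The hypothesis reads
$$\mathbb E_gV\le p+h(g)-m.$$
Since $V\ge0$, the lower bound follows.

For $0<t<1$ we have $V(tx)\le tV(x)$, so $\int e^{-tV}\le t^{-j}e^m$. Gibbs' inequality gives
$$h(g)-m\le t\,\mathbb E_gV+j\log(1/t)\le t\big(p+h(g)-m\big)+j\log(1/t).$$
Taking $t=j/(j+p)$ yields $h(g)-m\le j+j(1+j/p)\log(1+p/j)$. This implies the upper bound. $\square$

## B The Entropy Body

The map $w\mapsto\Sigma^{1/2}w$ preserves uniform distributions on $\mathcal K$ and on its slices. In Appendices B and C we may therefore assume that $\Sigma=I$ and that $X=G$ is standard Gaussian.

The uniform measure $\mu$ on $\mathcal K$ then has covariance $A=B^2\Gamma=A_1\oplus A_2$. Let $P_1,P_2$ be the orthogonal projections onto the two ranges. We have
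$$\operatorname{Tr}A_2=\rho^2,\qquad\lambda:=\|A_2\|_{op}=\rho^2/r.$$

The set $\mathcal Z_p$ is compact, convex and symmetric, and it lies in the interior of $\mathcal K$. Among measures with a given interior mean, an exponential tilt of $\mu$ minimizes $D(\cdot\|\mu)$. So each point of $\mathcal Z_p$ is the mean of a *log-concave* $\nu$ with $D(\nu\|\mu)\le p$. Moreover,
$$\mathcal Z_p\subset\mathcal Z_q\subset\tfrac qp\mathcal Z_p\quad(p\le q),\qquad\tfrac p{2d}\mathcal K\subset\mathcal Z_p\quad(p\le d).\tag{5}$$
The middle inclusion follows by mixing with $\mu$. For the last, take $x\in\mathcal K$. The uniform measure on $(1-t)\mathcal K+tx$ has mean $tx$ and relative entropy $-d\log(1-t)$.

**Lemma 3.** *Let $D(\nu\|\mu)\le p$ with $p\ge1$.*

*(a) If $\nu$ is log-concave, the eigenvalues $\chi_1\ge\chi_2\ge\cdots$ of $A^{-1/2}\operatorname{Cov}(\nu)A^{-1/2}$ satisfy $\chi_j\lesssim(1+p/j)^2$.*

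*(b) If $p\le r/4$, then $\operatorname{Tr}(P_2\operatorname{Cov}(\nu))\gtrsim\rho^2$.*

*Proof.* Relative entropy does not increase under linear maps.

(a) Project $A^{-1/2}w$ onto the top $j$ eigenvectors. The image of $\mu$ has identity covariance, so its entropy is at most $Cj$. By (L2), the image of $\nu$ has entropy at least $\frac j2\log\chi_j-Cj$. Now apply Lemma 2.

(b) Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $A_2$. Group their eigenvectors into consecutive blocks of size $j=\lceil p\rceil$.

By (L2) and Lemma 2, the projection of $\nu$ onto the $i$th complete block has entropy at least $\frac j2\log\lambda_{ij}-Cj$. Its covariance therefore has trace $\gtrsim j\lambda_{ij}$. Finally, $\sum_ij\lambda_{ij}\ge\rho^2-j\lambda\ge\rho^2/2$. $\square$

The next lemma is the key estimate. Packing bounds for such bodies are the subject of the generalized dual Sudakov problem (Mendelson et al., 2019). As in the classical dual Sudakov argument, we count disjoint sets of large measure.

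**Lemma 4 (Covering).** *For every integer $1\le j\le d$, the set $\mathcal Z_j$ is covered by $e^{Cj}$ translates of $C\log^C(ed/j)\sqrt j\,A^{1/2}\mathbb B$.*

*Proof.* By a linear change of variables, assume $A=I$. Let $\mathcal U$ consist of at most $N$ unit vectors, where $N\ge e^j$, and put $|x|_{\mathcal U}=\max_{u\in\mathcal U}|\langle u,x\rangle|$. Let $t=C\log^C(ed/j)\sqrt{\log N}$ with $C$ large, and define
$$F(x)=\mu\{w:|w-x|_{\mathcal U}\le t\}.$$
We claim that $F\ge e^{-C_0j}$ on $\mathcal Z_j$, where $C_0$ does not depend on $N$.

Let $a\in\mathcal Z_j$ be the mean of a log-concave $\nu$ with $D(\nu\|\mu)\le j$. Let $w\sim\nu$, and let $Q$ project onto the top $j$ eigenvectors of $\operatorname{Cov}(\nu)$. By Lemma 3(a) and Markov's inequality, each of the following has probability at least $0.95$.

- We have $|(I-Q)(w-a)|_{\mathcal U}\le t/4$. Indeed, this vector has covariance $\preceq CI$, so Lemma 1 applies.
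- The vector $Q(w-a)$ lies in a $j$-dimensional ellipsoid with semi-axes $C\sqrt j\,(j/i)$ for $1\le i\le j$.

Since $\prod_{i\le j}(j/i)\le e^j$, a volume argument covers this ellipsoid by $N_0\le e^{Cj}$ balls of radius $\sqrt j\le t/4$. Thus $\nu$ gives mass at least $0.9$ to a union of $N_0$ sets of $|\cdot|_{\mathcal U}$-diameter at most $t$.

Discard the sets of $\mu$-mass less than $e^{-20j}/N_0$. Their union $E$ has $\mu(E)\le e^{-20j}$, so
$$\nu(E)\le\frac{D(\nu\|\mu)+\log2}{20j}<0.1.$$
On the remaining sets, $F\ge e^{-20j}/N_0$. The function $F$ is log-concave, so this superlevel set is convex. It has $\nu$-mass at least $0.8$, and by (L3) it contains $a$. This proves the claim.

Now let $J=\lfloor e^{C_0j}\rfloor+1$ and $N=J^2$. Suppose that $a_1,\dots,a_J\in\mathcal Z_j$ have pairwise distances greater than $2t$, and let $\mathcal U$ consist of their normalized differences. The sets $\{|w-a_i|_{\mathcal U}\le t\}$ are then disjoint, and their total $\mu$-mass exceeds one. This is impossible, so a maximal $2t$-separated set gives the required cover. $\square$

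Define $\omega(p)=W(P_2\mathcal Z_p\cap\sigma\mathbb B)$, which is continuous in $p$ by (5). Let $j_0=\lceil n^2/d\rceil$.

**Lemma 5 (Width).** *Suppose that $k\le n\le p\le r/4$ and $\rho\le\sigma$.*

*(a) We have $c\rho\sqrt p\le\omega(p)\le C\ell^C\rho\sqrt p+C\sigma\sqrt{j_0}$.*

*(b) There are $b\lesssim_\ell\sqrt{p\lambda}$ and a compact convex symmetric set $\mathcal C\subset\mathcal Z_p\cap b\mathbb B$ such that*
$$W(\mathcal C)\ge(1-2n/d)\,\omega(p)-C\ell^Cp\sqrt\lambda-C\sigma\sqrt{j_0}.$$

*Proof.* **Reducing the radius.** Let $\Omega(R)=W(P_2\mathcal Z_p\cap R\mathbb B)$. For $j_0\le j\le\lceil p\rceil$ we have $\log(ed/j)\le2\ell$. By (5) and Lemma 4, $P_2\mathcal Z_p$ is covered by $e^{Cj}$ balls of radius
$$b_j=C\ell^Cp\sqrt{\lambda/j}.$$
If $S\subset P_2\mathcal Z_p$ lies in one of these balls, then $(S-S)/2\subset P_2\mathcal Z_p\cap b_j\mathbb B$. Hence (2) gives, for every $R$,
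$$\Omega(R)\le\Omega(b_j)+CR\sqrt j.$$

Apply this first with $R=\sigma$ and $j=j_0$. Then double $j$ repeatedly, stopping at $\lceil p\rceil$ and taking $R$ to be the previous $b_j$. There are $O(\ell)$ such steps, and each costs $\lesssim_\ell p\sqrt\lambda$. With $b=b_{\lceil p\rceil}$, we obtain
$$\omega(p)\le\Omega(b)+C\ell^Cp\sqrt\lambda+C\sigma\sqrt{j_0}.\tag{6}$$

**Upper bound in (a).** Lemma 4 also covers $P_2\mathcal Z_p$ by $e^{Cp}$ translates of $C\ell^C\sqrt p\,A_2^{1/2}\mathbb B$. By (2), $\Omega(b)\lesssim_\ell\rho\sqrt p+b\sqrt p$. Combine this with (6) and $p\lambda\le\rho^2$.

**Part (b).** Let
$$\mathcal Z'=\{v\in\mathcal Z_p:|P_2v|\le b\},\qquad\mathcal C=\mathcal Z'\cap\ker P_1,\qquad\eta=n/d.$$
Note that $W(P_2\mathcal Z')=\Omega(b)$. Cover $P_1\mathcal Z'$ by $(3/\eta)^k$ translates of $\eta P_1\mathcal Z'$, and let $S\subset\mathcal Z'$ be the preimage of one of them.

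For each $v\in(S-S)/2$ there is $v'\in\eta\mathcal Z'$ with $P_1v'=P_1v$, and then $v-v'\in(1+\eta)\mathcal C$. So (2) yields
$$\Omega(b)\le(1+\eta)W(\mathcal C)+\eta\,\Omega(b)+Cb\sqrt{k\ell}.$$
Rearrange, and use $k\le p$ and (6).

**Lower bound in (a).** Let $w\sim\mu$, and let $H$ be an independent standard Gaussian vector in the range of $P_2$. Put $t=p/\rho^2$ and $y=tP_2w+\sqrt tH$. The conditional law $\nu_y$ of $w$ given $y$ has $\mu$-density $e^U/Z(y)$, where
$$U=\langle y,P_2w\rangle-\tfrac t2|P_2w|^2=\tfrac t2|P_2w|^2+\sqrt t\,\langle H,P_2w\rangle$$
and $Z$ is the density of $y$ relative to the law of $\sqrt tH$.

Let $D_y=D(\nu_y\|\mu)=\mathbb E[U\mid y]-\log Z(y)$. Since $\mathbb E\log Z(y)\ge0$, we have $\mathbb ED_y\le p/2$. Also $\|U\|_{L^2}\lesssim p$ by (L4), and $\Pr(-\log Z(y)\ge u)\le e^{-u}$ because $\mathbb E[1/Z(y)]=1$. As $D_y\ge0$, it follows that $\|D_y\|_{L^2}\lesssim p$.

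Let $a_y$ be the mean of $\nu_y$. With probability at least $1/2$ we have $D_y\le p$. Gaussian integration by parts and Lemma 3(b) therefore give
$$\mathbb E\langle H,P_2a_y\rangle=\sqrt t\;\mathbb E\operatorname{Tr}(P_2\operatorname{Cov}(\nu_y))\gtrsim\rho\sqrt p.$$
On the other hand, (5) gives
$$P_2a_y\in\big(1+D_y/p+|P_2a_y|/\sigma\big)\,(P_2\mathcal Z_p\cap\sigma\mathbb B).$$
The scalar factor is bounded in $L^2$, because $\mathbb E|P_2a_y|^2\le\rho^2\le\sigma^2$. By Cauchy–Schwarz and (L4), $\mathbb E\langle H,P_2a_y\rangle\lesssim\omega(p)$. $\square$

## C Proof of Theorem 1

Let $\pi$ be the uniform measure on $\mathcal I$, and let $\tau=n/d$. The following lemma is deterministic.

**Lemma 6 (Entropy of the slice).** *Suppose that $G$ has rank $n\le d/2$, that $n\le p\le d$, and that $\mathcal Z_p$ contains an interpolator. Then $\mathcal I$ has positive volume. Let $S\subset\mathcal I$ be convex with $\pi(S)\ge e^{-8n}$. If $w$ is uniform on $S$ and $w'\sim\mu$ is independent of it, then the law $\nu_S$ of $x=(1-\tau)w+\tau w'$ satisfies*
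$$D(\nu_S\|\mu)\le p+Cn\ell.$$

*Proof.* Put $J=\sqrt{\det GG^T}$. The density $f$ of $Gw'$ is log-concave, and
$$f(Y)=\frac{\operatorname{vol}(\mathcal I)}{J\operatorname{vol}(\mathcal K)}.$$
The point $Y$ is interior to $G\mathcal K$, so some tilt $f_\theta(y)=f(y)e^{\langle\theta,y\rangle-\Lambda(\theta)}$ has mean $Y$. Since $\mathcal Z_p$ contains an interpolator, the variational formula for relative entropy gives
$$D(f_\theta\|f)=\langle\theta,Y\rangle-\Lambda(\theta)\le p.$$
By (L1) and Lemma 2,
$$\log f(Y)\ge-p-h(f_\theta)\ge-p-h(f)-Cn\ell.\tag{7}$$

Let $\Pi$ be the projection onto $\ker G$. Then $h(x)=h(Gx)+h(\Pi x\mid Gx)-\log J$. The first term equals $h(f)+n\log\tau$. Since $Gx$ is a function of $w'$, the second satisfies
$$h(\Pi x\mid Gx)\ge h(\Pi x\mid w')=\log\operatorname{vol}(S)+(d-n)\log(1-\tau)\ge\log\operatorname{vol}(\mathcal I)-9n.$$
Finally, $x\in\mathcal K$, so
$$D(\nu_S\|\mu)=\log\operatorname{vol}(\mathcal K)-h(x)\le-\log f(Y)-h(f)+Cn\ell.$$
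Now apply (7). $\square$

*Proof of Theorem 1.* Let
$$\kappa=\ell^{C_1}\Big(\frac{\alpha^2n}r+\frac1\alpha+\alpha\psi\Big)+\sqrt{\frac{k+\log(1/\delta)}n},$$
where $C_1$ is large enough to absorb the powers of $\ell$ below. Taking $C$ large in the theorem, we may assume that $\kappa$ is smaller than any given absolute constant. In particular, $k\le n$ and $\rho^2/\sigma^2=\alpha^2n/r\le\kappa$. Also $\sqrt{n/d}\le\sqrt{n/r}\le1/\alpha$, so $\sqrt{j_0/n}\lesssim\kappa$.

**Step 1: choice of $p$.** Put $p_+=Cr/\alpha^2$ and $p_-=r/(C\ell^C\alpha^2)$, and note that $r/\alpha^2=n\sigma^2/\rho^2$. Then $n\le p_-\le p_+\le r/8$. For suitable constants, Lemma 5(a) gives $\omega(p_-)\le\sigma\sqrt n$ and $\omega(p_+)\ge2\sigma\sqrt n$.

Substituting the definitions shows that, uniformly over $p\in[p_-,p_+]$,
$$\frac{\ell^Cp\sqrt\lambda}{\sigma\sqrt n}\lesssim\kappa,\qquad\frac b\sigma\lesssim\kappa,\qquad\frac{n\ell}p\lesssim\kappa,\qquad\eta_*:=\frac{2d\|w^*\|}{pB}\lesssim\kappa.\tag{8}$$
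By continuity, choose $p$ in this range with $\omega(p)=(1+C_2\kappa)\sigma\sqrt n$, where $C_2$ is a large constant.

**Step 2: $\mathcal Z_p$ contains an interpolator.** Apply (3) to the set $\mathcal C$ of Lemma 5(b), and use concentration of $|\xi|$. By (8), if $C_2$ is large enough, then with probability at least $1-2\delta/3$ we have $\xi=Gv^\circ$ for some $v^\circ\in(1-\eta_*)\mathcal C$.

By (5), $w^*\in\eta_*\mathcal Z_p$. Hence $w^\circ=w^*+v^\circ$ is an interpolator in $\mathcal Z_p$, and $|w^\circ-w^*|\le b<\sigma$.

**Step 3: uniform convergence.** Let $\gamma=(1+Cn\ell/p)/(1-\tau)$, with $C$ from Lemma 6. Then $\gamma=1+O(\kappa)$. Define
$$\mathcal Q=(\gamma\mathcal Z_p-w^*)\cap\sigma\mathbb B.$$
We have $(P_2\mathcal Q-P_2\mathcal Q)/2\subset\gamma(P_2\mathcal Z_p\cap\sigma\mathbb B)$. Applying (2) to $\pm P_2\mathcal Q$ gives $W(P_2\mathcal Q)\le\gamma\omega(p)+2\sigma$.

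Apply (1) to $\mathcal Q$, with true parameter $0$, labels $\xi$ and the splitting $I=P_1\oplus P_2$. With probability at least $1-\delta/3$, every $v\in\mathcal Q$ with $Gv=\xi$ satisfies $|v|\le R_0$, where $R_0^2=C\kappa\sigma^2<\sigma^2$.

The interpolators in $\gamma\mathcal Z_p$ form a convex set containing $w^\circ$, and we have just shown that none is at distance exactly $\sigma$ from $w^*$. So all of them are within $R_0$ of $w^*$. From now on, fix data for which Steps 2 and 3 succeed.

**Step 4: any $3n$ directions.** Let $u$ be a unit vector, and let $S=\{w\in\mathcal I:\langle w-w^*,u\rangle>R_0\}$. Suppose that $\pi(S)\ge e^{-8n}$, and let $m$ be the centroid of $S$. The mean of $\nu_S$ is $(1-\tau)m$, so Lemma 6 and (5) give $m\in\gamma\mathcal Z_p$. But $m$ is an interpolator at distance greater than $R_0$ from $w^*$, which contradicts Step 3.

Hence $\pi(S)<e^{-8n}$ for every $u$. For every subspace $E$ of dimension at most $3n$, a $1/2$-net of its unit sphere now gives
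$$\pi\{|P_E(w-w^*)|>2R_0\}\le5^{3n}e^{-8n}\le0.05.\tag{9}$$

**Step 5: the remaining directions.** The measure $\nu=\nu_{\mathcal I}$ is log-concave and satisfies $D(\nu\|\mu)\le2p$. Its covariance is
$$\operatorname{Cov}(\nu)=(1-\tau)^2\operatorname{Cov}(\pi)+\tau^2A.\tag{10}$$
Let $(\chi_i,e_i)$ be the eigenpairs of $A^{-1/2}\operatorname{Cov}(\nu)A^{-1/2}$, in decreasing order. Let $E$ be spanned by $A^{1/2}e_1,\dots,A^{1/2}e_n$, the range of $P_1$, and $\mathbb E_\pi w-w^*$. Then $\dim E\le3n$. By Lemma 3(a), (8) and (10),
$$\mathbb E_\pi|P_{E^\perp}(w-w^*)|^2\le4\sum_{i>n}\chi_i\,|A_2^{1/2}e_i|^2\lesssim\rho^2+\lambda\sum_{i>n}\frac{p^2}{i^2}\le\rho^2+\frac{\lambda p^2}n\lesssim\kappa\sigma^2.$$

Together with (9) and Markov's inequality, this shows that $|w-w^*|^2\lesssim\kappa\sigma^2$ with $\pi$-probability at least $2/3$. By (L4), $\bar L-\sigma^2\lesssim\kappa\sigma^2$.

For the lower bound, Lemma 3(b) and (10) give
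$$\bar L-\sigma^2\ge\operatorname{Tr}(P_2\operatorname{Cov}(\pi))\ge(c-\tau^2)\rho^2\gtrsim\sigma^2\alpha^2n/r.\qquad\square$$

## D Proofs for the Applications

### D.1 Isotropic position

*Proof of Corollary 2.* Let $K$ be the image of the unit ball under $\Sigma^{1/2}$. By (L2), $\operatorname{vol}(K)^{1/d}\gtrsim\|\Gamma\|_{op}^{1/2}$. Urysohn's inequality then gives
$$\mathbb E\|\Sigma^{1/2}H\|_*=W(K)\gtrsim d\operatorname{vol}(K)^{1/d}\gtrsim d\,\|\Gamma\|_{op}^{1/2},$$
which is the bound on $\psi$. Sufficiency of $d/n\to\infty$ follows from Corollary 1. For necessity, every interpolator has excess risk at least $|\xi|^2/\|X\Sigma^{-1/2}\|_{op}^2$, which is $\gtrsim\sigma^2n/d$ with high probability. $\square$

We will use the following standard fact twice. Let $G$ be an $n\times m$ standard Gaussian matrix, with $m\ge C_3n$ for a large absolute integer $C_3$. Then with probability at least $1-e^{-n/2}$,
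$$\text{every }y\in\mathbb R^n\text{ equals }Gu\text{ for some }u\text{ with }\|u\|_1\le|y|/3.\tag{11}$$
To see this, apply (3) with $t=\sqrt n$ to $\mathcal C=\{\|u\|_1\le1,\ |u|\le n^{-1/2}\}$. Splitting the coordinates into $n$ blocks and placing $\pm1/n$ on the best coordinate of each shows that $W(\mathcal C)\ge c\sqrt{\log C_3}\ge5$.

*Proof of Proposition 1.* Let $m=C_3n$ and $d\ge2m$. On $\mathbb R^m\times\mathbb R^{d-m}$, put
$$\|(u,v)\|=\sqrt2\,\|u\|_1+\sqrt{d-m+1}\,|v|.$$
The density proportional to $e^{-\|w\|}$ has identity covariance. By polar integration this covariance is a multiple of $M$, so the position is isotropic.

Write $X=(G_1,G_2)$. With probability at least $1-Ce^{-cn}$, statement (11) holds for $G_1$, and
$$\|G_1\|_{op}\le2\sqrt m,\qquad\|G_2\|_{op}\le2\sqrt{d-m},\qquad|\xi|\ge\sigma\sqrt n/2.$$
If $v\ne0$, choose $u'$ with $G_1u'=G_2v$ and $\|u'\|_1\le\frac23\sqrt{d-m}\,|v|$. Then $(u+u',0)$ fits the same labels as $(u,v)$ and has strictly smaller norm. So every minimizer has $v=0$, and its excess risk is at least $|\xi|^2/(4m)\ge\sigma^2/(16C_3)$. $\square$

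### D.2 Sparse signals: proof of Theorem 2

Write $G=X$, with columns $g_1,\dots,g_d$. The following events hold together with probability at least $1-C/d-Ce^{-cn}$.

- We have $|\xi|\le2\sigma\sqrt n$, $|g_1|\le2\sqrt n$ and $\|G\|_{op}\le2\sqrt d$.
- After deleting any one column, the smallest singular value of $G$ is at least $\sqrt d/2$.
- For all $v\in\mathbb R^d$,
$$\sqrt n\,|v|\lesssim|Gv|+\sqrt\ell\,\|v\|_1.\tag{12}$$

The last is the usual restricted eigenvalue bound. It follows from Gordon's escape theorem, because the unit vectors with $\|v\|_1\le c\sqrt{n/\ell}$ have width at most $\sqrt n/4$.

**Step 1: a tilt with bounded coordinates.** On the polytope $\{\theta:\max_j|\langle g_j,\theta\rangle|<1\}$, define
$$\Phi(\theta)=-(d+1)\log\Big(1-\frac{\langle\theta,\xi\rangle}R\Big)+\sum_j\log\big(1-\langle g_j,\theta\rangle^2\big).$$
Let $\Phi_i$ omit the $i$th term and the $i$th constraint. All these domains lie in $2\mathbb B$, where $|\langle\theta,\xi\rangle|\le R/2$. So there are interior maximizers $\theta$ of $\Phi$ and $\theta_i$ of $\Phi_i$.

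Choose $\theta_i$ as a function of $\xi$ and the columns other than $g_i$, setting it to zero if the bounds on $|\xi|$ or on their smallest singular value fail. The inequality $\Phi_i(\theta_i)\ge\Phi_i(0)=0$ gives
$$\frac d4|\theta_i|^2\le\frac{2(d+1)|\theta_i||\xi|}R,\qquad\text{so}\qquad|\theta_i|\le\frac{32\sigma\sqrt n}R.$$
Since $g_i$ is independent of $\theta_i$ and $R\ge C\sigma\sqrt{n\log d}$, with probability at least $1-1/d$ we have $|\langle g_i,\theta_i\rangle|\le1/2$ for all $i$.

The inequalities $\Phi(\theta)\ge\Phi(\theta_i)$ and $\Phi_i(\theta)\le\Phi_i(\theta_i)$ then imply
$$|\langle g_i,\theta\rangle|\le|\langle g_i,\theta_i\rang|\le1/2\quad\text{for all }i.$$
Fix such data. All expectations below are conditional on them.

**Step 2: the reference measure.** Let $\beta=(d+1)/(R-\langle\theta,\xi\rangle)\asymp d/R$. Let $z$ have law $\nu$, with density
$$Z^{-1}\exp\big(-\beta\|z\|_1+\beta\langle\theta,Gz\rangle\big).$$
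Its coordinates are independent asymmetric Laplace variables with rates in $[\beta/2,3\beta/2]$, and
$$\mathbb Ez_j=\frac{2\langle g_j,\theta\rangle}{\beta(1-\langle g_j,\theta\rangle^2)}.$$
Thus the equation $\nabla\Phi(\theta)=0$ says that $\mathbb EGz=\xi$.

Let $T$ be $\|z\|_1$ plus an independent exponential variable of rate $\beta$. Homogeneity of the exponent gives $\beta\,\mathbb E(\|z\|_1-\langle\theta,Gz\rangle)=d$, so $\mathbb ET=R$.

The pair $(z,T)$ is log-concave. Hence so is $(T,Gz)$, whose density is
$$\beta Z^{-1}e^{-\beta t+\beta\langle\theta,y\rangle}V(t,y),\qquad V(t,y)=\frac{\operatorname{vol}\{v:\|v\|_1\le t,\ Gv=y\}}{\sqrt{\det GG^T}}.$$
Its mean is $(R,\xi)$, and each of its $n+1$ coordinates has variance $\lesssim d/\beta^2$. By (L1),
$$\log V(R,\xi)\ge\log Z+\beta R-\beta\langle\theta,\xi\rangle+n\log\beta-(n+1)\log(C\sqrt d).\tag{13}$$

**Step 3: relative entropy.** The set $\mathcal I-w^*$ contains $\{v:\|v\|_1\le R,\ Gv=\xi\}$, so it has positive volume. Let $x=\tilde w-w^*$. The constraint $\|w^*+x\|_1\le B$ and sparsity of $w^*$ give
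$$\|x\|_1\le R+2\sqrt s\,|x|.$$

Let $\zeta\sim N(0,n\beta^{-2}I_n)$ be independent of $x$, and put $x'=x+G^+\zeta$, where $G^+$ is the pseudoinverse. Decomposing along $\ker G$ as in Lemma 6 gives
$$h(x')\ge\log V(R,\xi)+n\log(\sqrt n/\beta).$$
Also $\mathbb EGx'=\xi$ and $\beta\,\mathbb E\|G^+\zeta\|_1\le2n$. Set $m=\beta\,\mathbb E|x|$. By (13),
$$D(x'\|\nu)=-h(x')+\log Z+\beta\,\mathbb E\|x'\|_1-\beta\langle\theta,\xi\rangle\lesssim Q:=\sqrt s\,m+n\ell.$$

**Step 4: transport.** By Talagrand (1996), any law can be coupled with the product of standard two-sided exponentials so that the difference $\Delta$ satisfies $\mathbb E\sum_j\min(\Delta_j^2,|\Delta_j|)\lesssim D$. Here $D$ is the relative entropy of the law with respect to that product.

Each coordinate of $\nu$ has density at least $\frac\beta2\min(F,1-F)$, where $F$ is its distribution function. It is therefore the image of a standard two-sided exponential under an increasing $2/\beta$-Lipschitz bijection. So the inequality holds for $\nu$, with $\beta\Delta$ in place of $\Delta$.

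Splitting the coordinates of $\Delta$ at magnitude $1/\beta$, we obtain
$$x'=z+\Delta'+\Delta'',\qquad z\sim\nu,\qquad\beta\,\mathbb E\|\Delta'\|_1+\beta^2\,\mathbb E|\Delta''|^2\lesssim Q.$$
Since $G\Delta'=\zeta+(\xi-Gz)-G\Delta''$,
$$\beta\,\mathbb E|G\Delta'|\lesssim n+\sqrt{nd}+\sqrt{dQ}\lesssim\sqrt{dQ}.$$

Apply (12) to $\Delta'$. Then add the bounds $\beta\,\mathbb E|z|\lesssim\sqrt d$, $\beta\,\mathbb E|\Delta''|\lesssim\sqrt Q$ and $\beta\,\mathbb E|G^+\zeta|\le2n/\sqrt d$. This gives
$$m\lesssim\sqrt{dQ/n}+Q\sqrt{\ell/n}\lesssim\sqrt{md\sqrt s/n}+\sqrt{d\ell}+m\sqrt{s\ell/n}+\sqrt{n\ell^3}.$$
The third term can be absorbed on the left because $s\ell\le cn$. The fourth is $\lesssim\sqrt{d\ell}$. Hence $m\lesssim d\sqrt s/n+\sqrt{d\ell}$, and (L4) gives
$$\bar L-\sigma^2=\mathbb E|x|^2\lesssim\frac{m^2}{\beta^2}\lesssim R^2\Big(\frac s{n^2}+\frac\ell d\Big).$$

**Step 5: the worst interpolator.** Put $t=R/(4\sqrt n)$, and apply (11) to the last $d-1$ columns of $G$. This gives $u$ with $u_1=0$, $Gu=\xi-tg_1$ and $\|u\|_1\le\frac23(\sigma+t)\sqrt n\le R/2$. Adding $t$ to the first coordinate of $w^*+u$ produces a point of $\mathcal I$ with excess risk at least $t^2=R^2/(16n)$. $\square$
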